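\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for Stochastic Past Extragradient\\
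Beyond Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The operators of many stochastic variational inequalities are neither monotone nor globally Lipschitz. Oikonomidis, Quan, Schuurmans and Patrinos recently bounded the expected squared residual of a past extragradient method with momentum on constrained Minty problems whose operator becomes Lipschitz after normalization. Their proof assembles a Lyapunov function from recursions for the distances to all earlier predictor points. We give a short, self-contained proof of their theorem. It applies one projection inequality twice, first at a solution and then at a randomly chosen earlier predictor. The algorithm and the admissible stepsizes are unchanged, no assumption is added, and the constants are smaller. Their guarantees in probability and their almost sure convergence result follow as corollaries.
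\end{abstract}

\section{Introduction}

Variational inequalities (VIs) express the optimality conditions of constrained minimization, minimax problems and games \citep{facchinei}. The extragradient method \citep{korpelevich} and its past variant \citep{popov} were designed for monotone Lipschitz operators. Monotonicity has since been relaxed to Minty-type conditions \citep{diakonikolas,pethick}, and Lipschitz continuity to $(L_0,L_1)$-Lipschitz continuity \citep{vankov24,choudhury}.

\citet{source} handle both kinds of relaxation in the presence of constraints and noise. They require only the normalized operator $T=F/(L_0+L_1\|F\|)$ to be Lipschitz, and their method, SPEPG, draws two samples per iteration. Their main result, Theorem~4.5, bounds a weighted average of the expected squared residuals and gives the rate $O(K^{-1/2})$ after $K$ iterations.

The difficulty is to show that the momentum vector tracks the current operator value. With momentum parameter $\alpha_k$, the usual recursion for the tracking error pays $\|x^k-x^{k-1}\|^2/\alpha_k$ at step $k$. This term contains noise of order $\alpha_k$, and the theorem can only afford $\alpha_k^2$. The original proof therefore adds to its descent estimate a second projection estimate, derives from it a contraction for the distance to each earlier predictor, sums these contractions with the momentum weights, and balances the result in a three-term Lyapunov function. This takes seven propositions (B.3--B.9 there), and we know of no other proof.

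We show that the descent estimate can do both jobs. Our contributions are as follows.
\begin{itemize}
\item We prove the theorem (Theorem~\ref{thm:main}) from a single one-step inequality, Proposition~\ref{prop:step}. It holds at every comparison point that does not depend on the fresh samples, with a progress term that is the same for all such points. At a solution it bounds the total progress. At a random earlier predictor it bounds the distance that governs the momentum error. A substitution then finishes the proof, so the second projection estimate, the contractions and the Lyapunov function are not needed.
\item We cover the whole parameter range of \citet{source}, including arbitrary momentum schedules, with smaller constants. The same estimates give their remaining convergence results (Corollaries~\ref{cor:rate} and~\ref{cor:as}).
\end{itemize}

\subsection{Notation}
The space $\R^n$ carries the Euclidean inner product and norm. For a nonempty closed convex set $C$, we write $P_C$ for the projection onto $C$ and $N_C(z)=\{v:\langle v,x-z\rangle\le0\ \text{for all }x\in C\}$ for the normal cone at $z\in C$. The distance from $x$ to a set $E$ is $\dist(x,E)$.

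\section{Related work}

\textbf{Generalized smoothness and preconditioning.}
The $(L_0,L_1)$ condition comes from \citet{zhang20}. For VIs and root-finding it is studied by \citet{vankov24}, \citet{choudhury} and \citet{greenberg}. \citet{vankov25} normalize with an independent sample and assume quasi-sharpness. The Lipschitz condition on $T$ appears in \citet{quan}.

\textbf{Stochastic methods for VI problems.}
\citet{hsieh20} control noise by giving the predictor and the corrector different stepsizes. \citet{ramirez} put a moving average into the optimistic correction, without a convergence proof. Residual bounds with fixed batch size are also known for bias-corrected methods \citep{pethick} and anchored methods \citep{sohrabi,kim}. These concern other algorithms and Lipschitz operators.

The closest work is \citet{source}. Besides the algorithm and the statements, we take from it the oracle bounds and their proof, the averaged scaling factor $\lambda_k$, the rescaled normal vector of the predictor step, the splitting of the momentum error into averaged noise and distances to past predictors, and the use of residuals at those predictors. Averaged over our auxiliary randomness, the squared distance to the random predictor and its squared residual resemble the two parts of their history term $H_k$. What is new is that the descent inequality itself controls this distance.

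\textbf{Comparison points and random snapshots.}
One-step inequalities valid at every comparison point are standard in optimistic online learning \citep{chiang,rakhlin}; see \citet{hsieh22} for an unconstrained version with two stepsizes. A snapshot refreshed by coin flips is the device of loopless variance reduction \citep{hofmann,kovalev}, used for VIs by \citet{amc} and \citet{am}. There the snapshot belongs to the algorithm, whereas ours exists only in the proof. Reading exponential weights as the law of a random past iterate also appears in \citet{zhang24}.

\section{Problem statement and algorithm}

\subsection{Problem statement}
Let $C\subseteq\R^n$ be nonempty, closed and convex, and let $F:\R^n\to\R^n$. We seek $x^\star\in C$ with
\begin{equation}\tag{VIP}\label{eq:vi}
\langle F(x^\star),x-x^\star\rangle\ge0\qquad\forall x\in C,
\end{equation}
and write $S$ for the solution set. The operator is accessed through a jointly measurable oracle $G(x,\xi)$. For fixed $L_0>0$ and $L_1\ge0$, the preconditioned operator and its residual are
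\[
T(x)\coloneqq\frac{F(x)}{L_0+L_1\|F(x)\|},\qquad
r(z)\coloneqq\dist\bigl(0,(T+N_C)(z)\bigr),\quad z\in C.
\]
Because $N_C(z)$ is a closed cone, $r\le\|T\|$, the zero set of $r$ is $S$, and
\begin{equation}\label{eq:FT}
\dist\bigl(0,(F+N_C)(z)\bigr)=(L_0+L_1\|F(z)\|)\,r(z).
\end{equation}
If $T$ is continuous, then $r$ is lower semicontinuous, since $N_C$ has closed graph.

\begin{definition}
The operator $F$ is \emph{preconditioned Lipschitz} if $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y\in\R^n$.
\end{definition}

\begin{definition}
A point $x^\star\in S$ is a \emph{Minty solution} if $\langle F(x),x-x^\star\rangle\ge0$ for all $x\in C$. Equivalently, the same inequality holds with $T$ in place of $F$.
\end{definition}

\subsection{Algorithm}
Two independent samples $\xi,\zeta$ give the estimator
\[
\widehat T(x;\xi,\zeta)\coloneqq\frac{G(x,\xi)}{L_0+L_1\|G(x,\zeta)\|}.
\]
Algorithm~\ref{alg} is the method of \citet{source}, with the corrector stepsize $\theta\alpha_k$ that their theorem prescribes. All samples are i.i.d.

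\begin{algorithm}[ht]
\caption{SPEPG \citep{source}}\label{alg}
\begin{algorithmic}[1]
\Require Deterministic $x^0\in C$, $\gamma,\theta>0$ and $(\alpha_k)_{k\ge1}$.
\State $z^0\gets x^0$, \ $g^0\gets\widehat T(z^0;\xi^0,\zeta^0)$, \ $m^0\gets g^0$
\For{$k=1,2,\dots$}
\State $z^k\gets P_C(x^{k-1}-\gamma m^{k-1})$ \Comment{predictor}
\State $g^k\gets\widehat T(z^k;\xi^k,\zeta^k)$
\State $x^k\gets P_C(x^{k-1}-\theta\alpha_kg^k)$ \Comment{corrector}
\State $m^k\gets(1-\alpha_k)m^{k-1}+\alpha_kg^k$ \Comment{momentum}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

This section states the results, and Appendix~\ref{app} proves them. The first two assumptions concern the oracle and the operator.

\begin{assumption}\label{ass:var}
$\E[G(x,\xi)]=F(x)$ and $\E[\|G(x,\xi)-F(x)\|^2]\le\sigma^2$ for all $x\in\R^n$.
\end{assumption}

\begin{assumption}\label{ass:op}
$F$ is continuous and preconditioned Lipschitz, and \eqref{eq:vi} has a Minty solution.
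\end{assumption}

The noise enters through the two constants
\[
\kappa\coloneqq1+\frac{L_1\sigma}{L_0},\qquad\nu\coloneqq\frac{2\sigma^2}{L_0^2}.
\]
The next lemma is part of \citet[Lemma~4.3]{source}; we include its proof.

\begin{lemma}\label{lem:oracle}
Under Assumption~\ref{ass:var}, there is a measurable $c:\R^n\to[1/\kappa,\kappa]$ such that, for all $x$,
\[
\E[\widehat T(x;\xi,\zeta)]=c(x)T(x),\qquad
\E[\|\widehat T(x;\xi,\zeta)-c(x)T(x)\|^2]\le\nu.
\]
\end{lemma}

\begin{assumption}\label{ass:par}
$0<\gamma\le\frac1{4\kappa}$, \ $0<\theta\le\frac{\gamma}{3\kappa^2}$, and $0<\alpha_k\le1$ for all $k\ge1$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:var}, \ref{ass:op} and~\ref{ass:par} hold, and put $S_K\coloneqq\sum_{k=1}^K\alpha_k$ and $Q_K\coloneqq\sum_{k=1}^K\alpha_k^2$. For every $K\ge1$ and every Minty solution $x^\star$, Algorithm~\ref{alg} satisfies
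\[
\frac1{S_K}\sum_{k=1}^K\alpha_k\E\bigl[\dist^2\bigl(0,(T+N_C)(z^k)\bigr)\bigr]
\le\frac{2\kappa^2}{\theta\gamma S_K}B_0+\frac{26}{3}\kappa^4\nu\,\frac{Q_K}{S_K},
\]
where $B_0\coloneqq\|x^0-x^\star\|^2+4\theta\gamma\kappa^2\nu+24\theta^3\gamma\kappa^4r(x^0)^2$.
\end{theorem}

\begin{remark}
\citet[Theorem~4.5]{source} write $1+\delta$ for $\kappa$ and assume that every solution is a Minty solution, while noting that one suffices for this bound. Their coefficients are $\frac{18}{7}$ and $\frac{159}{14}$ in place of $2$ and $\frac{26}{3}$. The constant obtained in their proof is
\[
\overline V_0(x^\star)=\|x^0-x^\star\|^2+4\theta\gamma\kappa^2\nu+40\theta^3\gamma\kappa^4\|T(x^0)\|^2\ \ge\ B_0.
\]
Theorem~\ref{thm:main} thus implies their bound term by term.
\end{remark}

\begin{remark}
The proof follows the pattern of the deterministic past extragradient method. There the prediction error is at most $\|z^k-z^{k-1}\|$. With momentum, the role of $z^{k-1}$ passes to a snapshot $u^{k-1}$, an earlier predictor that is replaced by the current one with probability of order $\alpha_k$. Every feasible point satisfies the Minty inequality up to an error governed by its residual and its distance to the test point; see \eqref{eq:approx}. The snapshot can therefore take the place of $x^\star$ in the descent inequality.
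\end{remark}

The two corollaries below recover Corollary~4.6 and Theorems~4.8, 4.9 and~4.11 of \citet{source}.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, take $\alpha_1=\dots=\alpha_K=K^{-1/2}$, and draw $J$ uniformly from $\{1,\dots,K\}$, independently of the samples. Put $C_T\coloneqq\frac{2\kappa^2}{\theta\gamma}B_0+\frac{26}{3}\kappa^4\nu$. Then:
\begin{enumerate}
\item[(i)] $\E[r(z^J)^2]\le C_TK^{-1/2}$.
\item[(ii)] For each $\eta\in(0,1)$ there is $C_\eta>0$, not depending on $K$, with
\[
\Pr\bigl\{\dist^2\bigl(0,(F+N_C)(z^J)\bigr)>C_\eta K^{-1/2}\bigr\}\le\eta.
\]
\item[(iii)] If $C=\R^n$, then $\Pr\{\|F(z^J)\|>\eps\}\le C_T(L_0+L_1\eps)^2/(\eps^2\sqrt K)$ for all $\eps>0$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:as}
In the setting of Theorem~\ref{thm:main}, suppose that every point of $S$ is a Minty solution, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then, almost surely, $(x^k)$ converges to a point of $S$.
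\end{corollary}

\section{Conclusion}
The guarantees for SPEPG follow from one projection inequality, applied at a solution and at a random earlier predictor. The proof uses the estimator only through Lemma~\ref{lem:oracle}, so it applies to any estimator with those two properties. It does rely on finite variance, and we do not know whether it extends to heavier tails.

\appendix

\section{Analysis of SPEPG}\label{app}

We fix notation, prove the oracle bounds and the one-step inequality, and then deduce the theorem and its corollaries.

\subsection{Setup}
Put $\rho\coloneqq\theta\gamma\kappa^2$. Since $\kappa\ge1$, Assumption~\ref{ass:par} gives
\begin{equation}\label{eq:par}
\theta\kappa\le\theta\kappa^2\le\tfrac1{12},\qquad 3\theta^2\le\rho\le\tfrac1{48}.
\end{equation}
Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $[0,1]$ and independent of the samples; they will select the snapshot. For $k\ge-1$, let $\cF_k$ be generated by \emph{all} the $U_j$ and by $(\xi^i,\zeta^i)_{0\le i\le k}$. Then $z^k$ is $\cF_{k-1}$-measurable and $(\xi^k,\zeta^k)$ is independent of $\cF_{k-1}$. By Lemma~\ref{lem:oracle}, with $c_k\coloneqq c(z^k)$,
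\begin{equation}\label{eq:noise}
g^k=c_kT(z^k)+\eps^k,\qquad\E[\eps^k\mid\cF_{k-1}]=0,\qquad\E[\|\eps^k\|^2\mid\cF_{k-1}]\le\nu.
\end{equation}
As $T$ and $P_C$ are Lipschitz, induction shows that $z^k,g^k,x^k,m^k$ are square integrable. Hence all expectations in the proof of the theorem are finite.

With $\alpha_0\coloneqq1$, the weights $w_{k,i}\coloneqq\alpha_i\prod_{j=i+1}^k(1-\alpha_j)$, $0\le i\le k$, sum to one, and $m^k=\sum_iw_{k,i}g^i$. Set $\lambda_k\coloneqq\sum_iw_{k,i}c_i\in[1/\kappa,\kappa]$. For $k\ge1$, define the $\cF_{k-1}$-measurable scalars
\[
p_k\coloneqq\frac{\alpha_kc_k}{\kappa}\in\Bigl[\frac{\alpha_k}{\kappa^2},\alpha_k\Bigr],\qquad
d_k\coloneqq\|x^{k-1}-z^k\|,\qquad
e_k\coloneqq\frac{\|m^{k-1}-\lambda_{k-1}T(z^k)\|}{\sqrt{\kappa\lambda_{k-1}}}.
\]

\subsection{Useful results}
If $x^+=P_C(x-q)$, then $x-q-x^+\in N_C(x^+)$. Expanding squares, this reads
\begin{equation}\label{eq:proj}
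\|x^+-u\|^2-\|x-u\|^2\le2\langle q,u-x^+\rangle-\|x-x^+\|^2\qquad\forall u\in C.
\end{equation}
For $u,z\in C$ and $v\in N_C(u)$ we have $\langle T(z),u-z\rangle\le\langle T(z)-T(u),u-z\rangle+\langle T(u)+v,u-z\rangle$. Applying Cauchy--Schwarz and minimizing over $v$ gives an approximate Minty inequality:
\begin{equation}\label{eq:approx}
\langle T(z),u-z\rangle\le\|u-z\|^2+r(u)\|u-z\|.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:oracle}}
\begin{proof}
Let $a=L_0+L_1\|F(x)\|$, $b=L_0+L_1\|G(x,\zeta)\|$ and $c(x)=\E[a/b]$, which is measurable by Fubini's theorem. Independence gives $\E[\widehat T]=F(x)\E[1/b]=c(x)T(x)$. Since $a,b\ge L_0$ and $|a-b|\le L_1\|G(x,\zeta)-F(x)\|$, both $\E[a/b]$ and $\E[b/a]$ are at most $1+\E|a-b|/L_0\le\kappa$. By Jensen's inequality, $c(x)\ge1/\E[b/a]\ge1/\kappa$. Finally,
\[
\widehat T-T(x)=\frac{G(x,\xi)-F(x)}{b}+\frac{a-b}{b}\,T(x).
\]
Conditioning on $\zeta$ shows that the two terms are orthogonal in $L^2$. Each has second moment at most $\sigma^2/L_0^2$, the second because $L_1\|T(x)\|\le1$. The variance of $\widehat T$ is therefore at most $\E[\|\widehat T-T(x)\|^2]\le\nu$.
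\end{proof}

\subsection{The one-step inequality}

\begin{proposition}\label{prop:step}
Let $k\ge1$, and let $u$ be a square integrable, $\cF_{k-1}$-measurable point of $C$. Then
\[
\E[\|x^k-u\|^2\mid\cF_{k-1}]\le\|x^{k-1}-u\|^2+2\theta\kappa p_k\langle T(z^k),u-z^k\rangle-\rho\Delta_k,
\]
where $\Delta_k\coloneqq p_k\bigl(16d_k^2+\frac{2}{3\kappa^2}r(z^k)^2-e_k^2\bigr)-\frac13\alpha_k^2\nu$ does not depend on $u$.
\end{proposition}

\begin{proof}
Write $x=x^{k-1}$, $z=z^k$, $h=\theta\kappa p_k$, $\tau=\gamma\lambda_{k-1}$ and $s=\theta\alpha_k\eps^k$, so that $x^k=P_C(x-hT(z)-s)$. The predictor step gives
\[
y\coloneqq T(z)+(x-\gamma m^{k-1}-z)/\tau\in T(z)+N_C(z).
\]
Thus $\|y\|\ge r(z)$ and $\langle T(z),z-x^k\rangle\le\langle y,z-x^k\rangle$. By \eqref{eq:proj} and Young's inequality,
\begin{align*}
\|x^k-u\|^2-\|x-u\|^2
&\le2\langle hT(z)+s,u-z\rangle+2\langle hy+s,z-x^k\rangle-\|x-x^k\|^2\\
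&\le2\langle hT(z)+s,u-z\rangle-2\langle hy+s,x-z\rangle+\|hy+s\|^2.
\end{align*}
In the last line everything except $s$ is $\cF_{k-1}$-measurable. By \eqref{eq:noise}, its conditional expectation is at most
\[
2h\langle T(z),u-z\rangle-h\bigl(2\langle y,x-z\rangle-h\|y\|^2\bigr)+\theta^2\alpha_k^2\nu.
\]
The vector $x-z-\tau y=\gamma(m^{k-1}-\lambda_{k-1}T(z))$ has squared norm $\tau\gamma\kappa e_k^2$. Expanding this square yields
\[
2\langle y,x-z\rangle-h\|y\|^2=\frac{d_k^2}{\tau}+(\tau-h)\|y\|^2-\gamma\kappa e_k^2
\ge\gamma\kappa\Bigl(16d_k^2+\frac{2}{3\kappa^2}r(z)^2-e_k^2\Bigr),
\]
because $\frac1\tau\ge\frac1{\gamma\kappa}\ge16\gamma\kappa$ and $\tau-h\ge\frac\gamma\kappa-\theta\kappa\ge\frac{2\gamma}{3\kappa}$. The claim follows from $h\gamma\kappa=\rho p_k$ and $\theta^2\le\rho/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Define the snapshot by $u^0\coloneqq z^0=x^0$ and
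\[
u^k\coloneqq\begin{cases}z^k&\text{if }U_k\le p_k\quad\text{(a refresh)},\\ u^{k-1}&\text{otherwise.}\end{cases}
\]
Time $0$ counts as a refresh, with $p_0\coloneqq1$. The point $u^k$ is $\cF_{k-1}$-measurable and is one of $z^0,\dots,z^k$, so Proposition~\ref{prop:step} applies to it. Put $t_k\coloneqq\|z^k-u^{k-1}\|$ and, with all sums over $k=1,\dots,K$,
\[
D\coloneqq\sum\E[p_kd_k^2],\quad
R\coloneqq\sum\E[p_kr(z^k)^2],\quad
M\coloneqq\sum\E[p_ke_k^2],\quad
Z\coloneqq\sum\E[p_kt_k^2].
\]

\emph{Step 1: comparison with the solution.}
For $u=x^\star$ the inner product in Proposition~\ref{prop:step} is nonpositive. Taking expectations and summing,
\begin{equation}\label{eq:one}
\Delta\coloneqq\sum\E[\Delta_k]=16D+\frac{2R}{3\kappa^2}-M-\frac{\nu Q_K}{3}\le\frac{\|x^0-x^\star\|^2}{\rho}.
\end{equation}

\emph{Step 2: comparison with the snapshot.}
The variable $U_k$ is independent of the samples and $u^{k-1}$ taken together. Hence, for $f=r^2$ and for $f=\|x^{k-1}-\cdot\,\|^2$,
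\begin{equation}\label{eq:coin}
\E[f(u^k)]=\E[f(u^{k-1})]+\E\bigl[p_k\bigl(f(z^k)-f(u^{k-1})\bigr)\bigr].
\end{equation}
Summing this for $f=r^2$ gives $\sum\E[p_kr(u^{k-1})^2]\le r(x^0)^2+R$. For the second choice of $f$, the triangle inequality gives $f(z^k)-f(u^{k-1})\le d_k^2-(t_k-d_k)^2=2d_kt_k-t_k^2$. Moreover,
\[
\langle T(z^k),u^k-z^k\rangle\le t_k^2+r(u^{k-1})t_k,
\]
since the left side vanishes at a refresh and \eqref{eq:approx} applies otherwise. Proposition~\ref{prop:step} with $u=u^k$, followed by \eqref{eq:coin}, now gives
\begin{align*}
&\E[\|x^k-u^k\|^2]-\E[\|x^{k-1}-u^{k-1}\|^2]+\rho\E[\Delta_k]\\
&\qquad\le\E\bigl[p_k\bigl(2d_kt_k-t_k^2+2\theta\kappa t_k^2+2\theta\kappa\,r(u^{k-1})t_k\bigr)\bigr]\\
&\qquad\le\E\bigl[p_k\bigl(3d_k^2+6\theta^2\kappa^2r(u^{k-1})^2-\tfrac13t_k^2\bigr)\bigr].
\end{align*}
The last line uses $2dt\le3d^2+t^2/3$, $2\theta\kappa\le1/6$ and $2\theta\kappa rt\le6\theta^2\kappa^2r^2+t^2/6$. Since $u^0=x^0$, summation yields
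\begin{equation}\label{eq:two}
Z\le9D+18\theta^2\kappa^2\bigl(r(x^0)^2+R\bigr)-3\rho\Delta.
\end{equation}

\emph{Step 3: the momentum error.}
With $\bar\eps^k\coloneqq\sum_iw_{k,i}\eps^i$, we have
\[
m^{k-1}-\lambda_{k-1}T(z^k)=\bar\eps^{k-1}+\sum_{i<k}w_{k-1,i}c_i\bigl(T(z^i)-T(z^k)\bigr).
\]
Use $\|a+b\|^2\le4\|a\|^2+\frac43\|b\|^2$, Cauchy--Schwarz, the Lipschitz bound on $T$ and $\kappa\lambda_{k-1}\ge1$ to get
\[
e_k^2\le4\|\bar\eps^{k-1}\|^2+\frac43\sum_{i<k}\frac{w_{k-1,i}c_i}{\kappa}\|z^i-z^k\|^2.
\]
As $p_j\le\alpha_j$ for $j\ge1$, the coefficient $w_{k-1,i}c_i/\kappa$ is at most $p_i\prod_{j=i+1}^{k-1}(1-p_j)$. Given all the samples, this is the probability that the last refresh before time $k$ occurred at time $i$. The last sum is therefore at most the conditional expectation of $t_k^2$ given the samples.

For the noise, $\bar\eps^k=(1-\alpha_k)\bar\eps^{k-1}+\alpha_k\eps^k$ and \eqref{eq:noise} give $\E[\|\bar\eps^0\|^2]\le\nu$ and $\E[\|\bar\eps^k\|^2]\le(1-\alpha_k)\E[\|\bar\eps^{k-1}\|^2]+\alpha_k^2\nu$. Hence $\sum\alpha_k\E[\|\bar\eps^{k-1}\|^2]\le\nu(1+Q_K)$. Since $p_k\le\alpha_k$ is a function of the samples, we conclude that
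\begin{equation}\label{eq:three}
M\le\tfrac43Z+4\nu(1+Q_K).
\end{equation}

\emph{Step 4: substitution.}
By \eqref{eq:par}, $24\theta^2\kappa^2\le1/(6\kappa^2)$. So \eqref{eq:two} and \eqref{eq:three} give
\begin{equation}\label{eq:M}
M\le12D+\frac{R}{6\kappa^2}+24\theta^2\kappa^2r(x^0)^2+4\nu(1+Q_K)-4\rho\Delta.
\end{equation}
Insert this into the expression for $\Delta$ in \eqref{eq:one}, and then use the bound in \eqref{eq:one} with $0<1-4\rho<1$:
\begin{equation}\label{eq:final}
4D+\frac{R}{2\kappa^2}\le(1-4\rho)\Delta+24\theta^2\kappa^2r(x^0)^2+4\nu+\frac{13}{3}\nu Q_K
\le\frac{B_0}{\rho}+\frac{13}{3}\nu Q_K.
\end{equation}
Finally, $\alpha_k\le\kappa^2p_k$ implies $\sum\alpha_k\E[r(z^k)^2]\le\kappa^2R$. Multiplying \eqref{eq:final} by $2\kappa^4/S_K$ proves the theorem.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:rate} and~\ref{cor:as}}
Two consequences of the preceding estimates are needed. Since $-\Delta\le M+\nu Q_K/3$ and $4\rho\le1/12$, inequalities \eqref{eq:M} and \eqref{eq:final} give
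\begin{equation}\label{eq:all}
D+R+M\le C_1(1+Q_K),
\end{equation}
where $C_1$ depends neither on $K$ nor on $(\alpha_k)$. Also, for each Minty solution $u$, Proposition~\ref{prop:step} gives
\begin{equation}\label{eq:fejer}
\E[\|x^k-u\|^2\mid\cF_{k-1}]\le\|x^{k-1}-u\|^2+\rho\bigl(p_ke_k^2+\tfrac13\alpha_k^2\nu\bigr).
\end{equation}
From here the arguments are the standard ones, as in \citet{source} and \citet{bertsekas}.

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Here $S_K=\sqrt K$ and $Q_K=1$, so (i) is Theorem~\ref{thm:main}. If $C=\R^n$, then $\|F(z)\|>\eps$ exactly when $r(z)>\eps/(L_0+L_1\eps)$, and Markov's inequality gives (iii).

For (ii), \eqref{eq:all} and \eqref{eq:fejer} bound $\E[\|x^{J-1}-x^\star\|^2]$ uniformly in $K$, and $\E[d_J^2]\le\kappa^2D/\sqrt K\le2\kappa^2C_1$. Thus $\E[\|z^J-x^\star\|^2]\le C_2$ for some $C_2$ independent of $K$. By Markov's inequality, with probability at least $1-\eta$ we have both
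\[
r(z^J)^2\le\frac{2C_T}{\eta\sqrt K}\qquad\text{and}\qquad\|z^J-x^\star\|^2\le\frac{2C_2}{\eta}.
\]
The continuous map $F$ is bounded on this ball, so \eqref{eq:FT} gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
We use the following case of the theorem of \citet{rs}: if $Y_k,W_k\ge0$ are $\cF_k$-measurable, $\E[Y_{k+1}\mid\cF_k]\le Y_k+W_k$ and $\sum_kW_k<\infty$ a.s., then $Y_k$ converges a.s.\ to a finite limit.

Letting $K\to\infty$ in \eqref{eq:all} shows that $\sum_kp_k\bigl(d_k^2+r(z^k)^2+e_k^2\bigr)<\infty$ a.s. Apply the quoted theorem to \eqref{eq:fejer} for each $u$ in a countable dense subset of $S$. Almost surely, $\|x^k-u\|$ converges for all these $u$, and hence for all $u\in S$ by the triangle inequality.

Fix an outcome with both properties. The sequence $(x^k)$ is bounded and $\sum_kp_k=\infty$, so along a subsequence $d_k\to0$, $r(z^k)\to0$ and $x^{k-1}\to\tilde x\in C$. Then $z^k\to\tilde x$ along this subsequence, and lower semicontinuity gives $r(\tilde x)=0$, that is, $\tilde x\in S$. The convergent sequence $\|x^k-\tilde x\|$ has a subsequence tending to zero, so $x^k\to\tilde x$.
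\end{proof}

\end{document}
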